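# Below the Heterogeneity Floor: Minimax Rates for On-Policy Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated reinforcement learning (FRL), agents in different environments share information so that each learns its own policy faster. Zhang, Wang, Mitra and Anderson showed that FedSARSA achieves a linear speedup down to an error floor that is quadratic in the heterogeneity, and suggested local fine-tuning from there. We determine, up to logarithmic factors, the smallest error that any algorithm can achieve in their model. The cost of transition heterogeneity has three regimes in the number $T$ of samples per agent: it is first constant, then decays as $T^{-1/2}$, and finally decays as $T^{-1}$. Our lower bound allows agents to pool all their data. Our upper bound allows arbitrary features, Markovian sampling and changing policies, and its server only averages matrices and vectors. The bounds match when the parameter radius is of the order of the reward range, and either the discount is fixed or the mixing time exceeds the effective horizon. With $d$ features, we also show that arbitrary fine-tuning from the exact federated solution loses a factor $\sqrt d$ in the middle regime, up to logarithms. So does every scheme that is linear in the rewards.

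## 1 Introduction

Consider $N$ agents, each of which follows one trajectory of length $T$ in its own Markov decision process (MDP). The transition kernels differ by at most $\epsilon_p$ in total variation, and the normalized rewards differ by at most $\epsilon_r$. Each agent seeks its own SARSA fixed point under linear function approximation.

Zhang et al. (2024) proved that FedSARSA has mean squared error $\widetilde O(1/(NT)+\epsilon_p^2+\epsilon_r^2)$, up to problem constants. An agent working alone achieves $\widetilde O(1/T)$. This suggests that the best strategy is to federate until the floor is reached and then continue alone. We show that this is false once the dependence on the feature dimension is taken into account. Finding the correct rate raises three difficulties.

- *Unknown geometry of the bias.* Closeness in total variation restricts the bias of a pooled update more than a Euclidean bound does. The restriction depends on the unknown feature distributions of the other agents.
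- *Aggregated information.* An agent should exploit this restriction without seeing anyone else's observations.
- *Feedback through the policy.* Estimation errors make the behavior policies differ, which creates further heterogeneity.

We ask:

> *By how much, exactly, can agents in other environments reduce the error with which an agent learns its own fixed point?*

Let $d$ be the feature dimension, $\lambda$ a lower bound on the eigenvalues of the feature second-moment matrix, and $\sigma$ the mixing constant. The answer depends on the transition heterogeneity through
$$\chi:=\epsilon_p\sqrt{\sigma T/\lambda}.$$

**Table 1.** Worst-case mean squared error for $\epsilon_r=0$ under the conditions of Corollary 1. The unit is $H^2\sigma/((1-\gamma)^2\lambda T)$, where $H$ is the problem scale. Logarithms are omitted.

| Method | Error | Bound |
|---|---|---|
| FedSARSA (Zhang et al., 2024) | $1/(\lambda N)+\chi^2$ | upper |
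| Best single-agent method | $d$ | upper and lower |
| Fine-tuning or linear schemes (Theorem 3) | $\min\{\chi^2,d\}$ | lower |
| **Best method (Theorems 1 and 2)** | $d/N+\min\{\chi^2,\chi,d\}$ | upper and lower |

Our contributions are as follows.

- *A lower bound for all algorithms.* The transition floor of FedSARSA cannot be improved when $\chi\le1$. A smaller obstruction persists beyond that point (Theorem 1).
- *A matching federated algorithm.* FencedSARSA attains the lower bound for all agents at once, without knowing the heterogeneity (Theorem 2).
- *Limits of fine-tuning and linear schemes.* These approaches remain at the floor until single-agent learning catches up (Theorem 3). Optimal collaboration stays useful for trajectories $d$ times longer.

## 2 Related Work

**Heterogeneous FRL.** Wang et al. (2023) obtained a speedup up to a heterogeneity floor for TD learning, and Zhang et al. (2024) did so for SARSA. Mangold et al. (2025) proved convergence of federated SARSA to the root of the averaged update, which generally differs from each agent's own fixed point. For linear equations, Labbi et al. (2026) reach the individual solutions by mixing local and averaged updates. Zhang and Azizan (2025) obtain a variance reduction using density ratios between environments, which are unavailable in our model.

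**Limits of personalization.** Chen et al. (2021) show that either federated averaging or local training is minimax optimal for a class of strongly convex problems. Even et al. (2022) show that weighted gradient averaging is optimal under bounds on gradient bias. We find that this picture changes under total variation heterogeneity.

**Techniques.** Three-regime rates are classical for Gaussian means in an $\ell_1$ ball (Donoho and Johnstone, 1994). Related rates arise in transfer learning when coefficient differences are assumed sparse or small in $\ell_1$ (Bastani, 2021; Li et al., 2022). Our lower bound embeds such a ball in a slowly mixing chain; see Nagaraj et al. (2020) for the cost of mixing. Our upper bound has no such assumption on the coefficients.

Constraining a source estimate by target data appears in Hanneke and Kpotufe (2019) and Cai and Pu (2024). That a large mean shift caused by a small mass is visible in second moments is a principle of robust statistics (Diakonikolas et al., 2016; Lai et al., 2016). Our argument against linear schemes follows Donoho et al. (1990). Our outer loop combines least-squares TD (Bradtke and Barto, 1996) with the policy iteration of Perkins and Precup (2002).

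## 3 Preliminaries

### 3.1 Markov Decision Processes and Heterogeneity

We use the model of Zhang et al. (2024). Agent $i\in[N]$ has an MDP $(\mathcal S,\mathcal A,r^i,P^i,\gamma)$ with deterministic rewards in $[0,R]$. Write $h=1-\gamma$. For measures, $\|\cdot\|$ is the total variation norm, so two probability measures are at distance at most 2. For all $i,j,s,a$,
$$\|P^i_a(s,\cdot)-P^j_a(s,\cdot)\|\le\epsilon_p,\qquad |r^i(s,a)-r^j(s,a)|\le R\epsilon_r .$$

Features $\phi(s,a)\in\mathbb R^d$ have Euclidean norm at most 1. Parameters lie in $\Theta=\{\theta:\|\theta\|\le\bar G\}$. A policy improvement operator $\Gamma$ maps $\theta$ to a policy $\pi_\theta$. Let $P^i_\theta$ be the induced kernel on states.

**Assumption 1 (Mixing).** There are $m\ge1$ and $\rho\in(0,1)$ such that each $P_\theta^i$ has a steady distribution $\eta^i_\theta$ with $\|(P^i_\theta)^t(s,\cdot)-\eta^i_\theta\|\le m\rho^t$ for all $s,t$. Moreover,
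$$2+\sum_{t\ge0}\min\{1,m\rho^t\}\le\sigma .$$

### 3.2 SARSA Fixed Points

Let $\varphi^i_\theta$ be the steady law of an observation $O=(s,a,s',a')$. Abbreviate $\phi=\phi(s,a)$ and $\phi'=\phi(s',a')$. Taking expectations under $\varphi^i_\theta$, define
$$\Phi^i_\theta=\mathbb E[\phi\phi^\top],\qquad A^i_\theta=\mathbb E[\phi(\phi-\gamma\phi')^\top],\qquad b^i_\theta=\mathbb E[\phi\, r^i(s,a)].$$
Let $S^i_\theta$ be the symmetric part of $A^i_\theta$. Since $\phi$ and $\phi'$ have the same law,
$$h\Phi^i_\theta\preceq S^i_\theta\preceq(1+\gamma)\Phi^i_\theta. \tag{1}$$

**Assumption 2 (Exploration).** For each $i$, the equation $A^i_\theta\theta=b^i_\theta$ has a solution $\theta^i_*\in\Theta$ with $\Phi^i_{\theta^i_*}\succeq\lambda I$.

Taking traces shows that $\lambda\le1/d$. Put
$$w=\tfrac12\min_i\lambda_{\min}(S^i_{\theta^i_*})\ge h\lambda/2,\qquad H=3R+4(1+\gamma)\bar G .$$

**Assumption 3 (Lipschitz improvement).** For some $L\le w/(H\sigma)$, we have $\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|\le L\|\theta-\theta'\|$ for all $s$ and all $\theta,\theta'\in\Theta$.

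The conditions of Zhang et al. (2024) imply these assumptions. Their $\sigma$ equals the left side in Assumption 1, their $H$ is at least ours, and their $w$ is at most ours. Lemma 2 shows that $\theta_*^i$ is the only fixed point in $\Theta$.

### 3.3 The Learning Problem

An *instance* is a collection of $N$ MDPs satisfying the conditions above. Each agent makes $T$ transitions from an arbitrary initial state and observes its states and rewards. An algorithm knows $\mathcal S,\mathcal A,\phi,\Gamma$ and the constants $\gamma,\lambda,\sigma,R,\bar G,\epsilon_p,\epsilon_r$. It may choose actions and exchange data freely.

We write $\|x\|_M^2=x^\top Mx$. The letters $c,C$ denote positive universal constants whose values may change.

## 4 Algorithm

In FencedSARSA, each agent solves the pooled equation inside a confidence region, or *fence*, centered at its local estimate. For a universal constant $C_0$, set
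$$\ell=\lceil2\log(2NT)\rceil,\quad \tau=\lceil\sigma\ell\rceil+2,\quad n=\Big\lfloor\frac{T}{2\tau\ell}\Big\rfloor,\quad \beta=\frac{C_0H}{h}\sqrt{\frac\ell n}.$$
Start from $\theta^i_0=0$ and run the following steps for epochs $k=0,\dots,\ell-1$.

**Local sampling.** Agent $i$ follows $\pi_{\theta^i_k}$ for $2n$ blocks of $\tau$ steps. From each block it keeps the observation formed by the last two state-action pairs. It computes the empirical mean $\hat\Phi^i$ from the first $n$ observations, and $\hat A^i,\hat b^i$ from the other $n$.

**Server aggregation.** The server broadcasts the averages $\hat\Phi^0,\hat A^0,\hat b^0$ of these statistics. A superscript $0$ always denotes an average over agents.

**Fence.** By simultaneous diagonalization, agent $i$ finds vectors $z_1,\dots,z_d$ and scalars $\mu_1,\dots,\mu_d$ with
$$\hat\Phi^i=\sum_{l=1}^d z_lz_l^\top,\qquad \hat\Phi^0=\sum_{l=1}^d\mu_lz_lz_l^\top. \tag{2}$$
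Let $Z^i$ consist of these vectors and the features $\phi$ of the agent's first $n$ observations. With $\theta_{\rm loc}=(\hat A^i)^{-1}\hat b^i$, its fence is
$$F^i=\big\{\theta\in\mathbb R^d:\ |z^\top(\theta-\theta_{\rm loc})|\le\beta\|z\|_{(\hat\Phi^i)^{-1}}\ \text{ for all }z\in Z^i\big\}.$$

**Policy improvement.** The agent finds $\hat\theta\in F^i$ such that
$$\langle\hat b^0-\hat A^0\hat\theta,\ \theta-\hat\theta\rangle\le0\quad\text{for all }\theta\in F^i. \tag{3}$$
It sets $\theta^i_{k+1}$ to the Euclidean projection of $\hat\theta$ onto $\Theta$.

If $\hat\Phi^i$, or the symmetric part of $\hat A^i$ or $\hat A^0$, is not positive definite, the agent keeps its parameter. Otherwise (3) has a unique solution. It is the fixed point of $\theta\mapsto\Pi_{F^i}(\theta+\alpha(\hat b^0-\hat A^0\theta))$, which is a contraction for small $\alpha>0$.

The algorithm uses $\ell$ rounds with $O(d^2)$ numbers per message. It does not use $\epsilon_p$, $\epsilon_r$ or $\lambda$.

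## 5 Analysis

Define
$$\mathcal R=\frac{d\sigma}{NT}+\min\Big\{\epsilon_r^2,\ \frac{d\sigma}{T}\Big\}+\min\Big\{\frac{\sigma^2\epsilon_p^2}{\lambda},\ \sigma\epsilon_p\sqrt{\frac{\sigma}{\lambda T}},\ \frac{d\sigma}{T}\Big\}. \tag{4}$$
The last term equals $(\sigma/T)\min\{\chi^2,\chi,d\}$.

### 5.1 A Lower Bound under Heterogeneity

Our lower bounds assume
$$\sigma\ge8,\qquad \lambda\le\frac1{2d},\qquad \bar G\ge R,\qquad T\ge\frac{d\sigma}{h^2\lambda}. \tag{5}$$

**Theorem 1 (Lower bound).** Assume (5). There are a state space and a feature map on states with the following property. For any action space, any $\Gamma$ with Lipschitz constant at most $h\lambda/(2H\sigma)$, and any algorithm with output $\hat\theta$, some instance satisfies
$$\mathbb E\|\hat\theta-\theta^1_*\|^2\ge\frac{cR^2}{(h+1/\sigma)^2\lambda}\,\mathcal R .$$

### 5.2 Finite-Time Error and Optimal Speedup

**Theorem 2 (Upper bound).** There are universal constants $C_0,C_1$ such that, if $T\ge C_1d\sigma\ell^3/(h^2\lambda)$, then on every instance FencedSARSA satisfies
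$$\mathbb E\max_{i\in[N]}\|\theta^i_\ell-\theta^i_*\|^2\le\frac{C\ell^3H^2}{h^2\lambda}\,\mathcal R .$$

Up to logarithms, the condition on $T$ says that the single-agent rate is below the trivial bound $H^2$. The two theorems give the following.

**Corollary 1 (Minimax rate).** Assume (5), the condition of Theorem 2, $\bar G=O(R)$, and $\sigma h=\Omega(1)$. Then the minimax mean squared error is $H^2\mathcal R/(h^2\lambda)$, up to a factor $O(\log^3(NT))$.

**The error floor.** At the worst-case value $w=h\lambda/2$, the bound of Zhang et al. (2024) has
$$\lambda^{-1}\big(\sigma/(NT)+\epsilon_r^2+\sigma^2\epsilon_p^2\big)$$
in place of $\mathcal R$. Its variance term is sharp when $\lambda\asymp1/d$. Its reward term can be reduced by a factor $1/\lambda$. Its transition term is sharp for $\chi\le1$ and too large by a factor $\chi$ for $1\le\chi\le d$.

**Optimal speedup.** For $\epsilon_r=0$, the best speedup over a single agent is, up to logarithms,
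$$\min\Big\{N,\ \max\Big\{\frac d{\chi^2},\frac d\chi,1\Big\}\Big\}.$$
A full linear speedup is therefore available up to $\chi\asymp\max\{\sqrt{d/N},d/N\}$. Some speedup remains until $T\asymp d^2\lambda/(\sigma\epsilon_p^2)$.

### 5.3 Fine-Tuning and Linear Schemes

Zhang et al. (2024) analyze FedSARSA around the fixed point of the *central MDP*, whose kernel and reward are the averages over agents. We call an estimator a *fine-tuning scheme* if it uses only agent 1's own trajectory and the exact central fixed point. It may process them in any way.

We call an estimator a *linear scheme* if it has the form $W_0+\sum_{j,t}r^j_tW_{j,t}$. Here $r_t^j$ are the observed rewards, and the vectors $W$ depend only on the observed features, the known constants and independent randomness. For constant $\Gamma$, this covers FedSARSA without projection, with any preset step-sizes, synchronization times, iterate averaging and final local phase. It also covers the TD version of the method of Labbi et al. (2026).

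**Theorem 3 (Two classes that remain at the floor).** Assume (5), $N\ge2$, and constant $\Gamma$. For every fine-tuning scheme and every linear scheme, some instance with identical reward functions satisfies
$$\mathbb E\|\hat\theta-\theta^1_*\|^2\ge\frac{cR^2}{(h+1/\sigma)^2\lambda}\cdot\frac\sigma T\min\{\chi^2,d\}.$$
This remains true if a fine-tuning scheme also receives the root of the averaged mean update.

Take $\epsilon_r=0$, $\chi=\sqrt d$ and $N\ge\sqrt d$ in Corollary 1. Both classes then lose a factor $\sqrt d$ against FencedSARSA, up to logarithms.

### 5.4 Proof Sketch: Bias Decomposition

The transition bias of the pooled equation is an integral against $\varphi^0-\varphi^i$. We split this signed measure into two parts.

*Missing mass.* The negative part is dominated by the agent's own distribution. The constraints at the agent's own features control its contribution.

*Excess mass.* The positive part may sit on features that the agent never sees. Its second moment equals $\Phi^0-\Phi^i$ plus that of the negative part. The constraints along $z_1,\dots,z_d$ therefore control it.

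Second moments can be compared only to relative accuracy about $(\lambda n)^{-1/2}$. Multiplying this accuracy by the displaced mass $\sigma\epsilon_p$ gives the middle regime in (4).

## 6 Conclusion

The heterogeneity floor of FedSARSA is unavoidable for short trajectories, but collaboration can go below it well before single-agent learning does. Our bounds leave logarithmic gaps, and they do not match when $\bar G\gg R$ or $\sigma\ll1/(1-\gamma)$. The hard instances use features that cannot represent the value function, so we make no optimality claim for tabular problems.

# Appendix

## A Organization and Notation

Appendix B collects deterministic lemmas, and Appendix C proves Theorem 1. Appendix D analyzes one epoch of the algorithm. Appendices E and F prove Theorems 2 and 3.

We write the TD error as $\delta^i(\theta)=r^i(s,a)+(\gamma\phi'-\phi)^\top\theta$. For $\theta\in\Theta$, we have $|\delta^i(\theta)|\le H/3$.

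## B Preliminary Lemmas

The first lemma is standard (Mitrophanov, 2005; Zhang et al., 2024).

**Lemma 1 (Steady distributions).** We have $\|\varphi^i_\theta-\varphi^j_{\theta'}\|\le\sigma(\epsilon_p+L\|\theta-\theta'\|)$. Also, $m\rho^t\le e^{-t/\sigma}$ for $t\ge\sigma$.

*Proof.* Let $P,P'$ be the two state kernels and $\eta,\eta'$ their steady distributions. Put $x=L\|\theta-\theta'\|$. Corresponding rows of $P$ and $P'$ differ by at most $\epsilon_p+x$. The operator $P^t$ contracts signed measures of zero mass by the factor $\min\{1,m\rho^t\}$. Hence the identity
$$\eta'-\eta=\sum_{t\ge0}\eta'(P'-P)P^t$$
gives $\|\eta'-\eta\|\le(\sigma-2)(\epsilon_p+x)$. Drawing $a,s',a'$ adds at most $\epsilon_p+2x$.

For the second claim, let $t_0$ be the least nonnegative integer with $m\rho^{t_0}\le1$. Then $m\rho^{t_0}\ge\rho$, so $\sigma\ge t_0+1/(1-\rho)$. For $t\ge\sigma$, it follows that $(t-t_0)(1-\rho)\ge t/\sigma$. Thus $m\rho^t\le\rho^{t-t_0}\le e^{-t/\sigma}$. ∎

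**Lemma 2 (Frozen policies).** For $\theta\in\Theta$, we have $S^i_\theta\succeq\frac32wI$ and $\Phi^i_\theta\succeq\frac34\lambda I$. The vector $\vartheta=(A^i_\theta)^{-1}b^i_\theta$ satisfies
$$\|\vartheta-\theta^i_*\|\le\tfrac29\|\theta-\theta^i_*\|,\qquad |\delta^j(\vartheta)|\le\tfrac38H\quad\text{for all }j .$$

*Proof.* By Lemma 1 applied to a single MDP,
$$\|\varphi^i_\theta-\varphi^i_{\theta^i_*}\|\le\frac wH\|\theta-\theta^i_*\|\le\frac{w}{2(1+\gamma)}.$$
So $A$ changes by at most $w/2$ in operator norm. The matrix $\Phi$ changes by at most $w/(2(1+\gamma))$, which by (1) is at most $\frac14\lambda_{\min}(\Phi^i_{\theta^i_*})$. This proves the matrix bounds.

Next,
$$A^i_\theta(\vartheta-\theta^i_*)=\int\phi\,\delta^i(\theta^i_*)\,d(\varphi^i_\theta-\varphi^i_{\theta^i_*}).$$
The right side has norm at most $\frac w3\|\theta-\theta^i_*\|$. Dividing by $3w/2$ gives the contraction. Consequently $\|\vartheta\|\le\frac32\bar G$, and $|\delta^j(\vartheta)|\le R+\frac32(1+\gamma)\bar G\le\frac38H$. ∎

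The next lemma refines the reward term in Theorem 1 of Zhang et al. (2024).

**Lemma 3 (Fixed points).** For all $i,j$,
$$\|\theta^i_*-\theta^j_*\|\le\frac{R\epsilon_r}{\sqrt{hw}}+\frac{H\sigma\epsilon_p}{5w}.$$

*Proof.* Let $x=\theta^i_*-\theta^j_*$, and evaluate $A,S,\Phi,\varphi$ at $(i,\theta^i_*)$. Then
$$Ax=\mathbb E_\varphi[\phi(r^i-r^j)]+\int\phi\,\delta^j(\theta^j_*)\,d(\varphi-\varphi^j_{\theta^j_*}).$$
Taking the inner product with $x$ and using Lemma 1,
$$\|x\|_S^2\le R\epsilon_r\|x\|_\Phi+\tfrac13(H\sigma\epsilon_p+w\|x\|)\|x\|.$$
Since $\|x\|_\Phi\le\|x\|_S/\sqrt h$ and $\|x\|\le\|x\|_S/\sqrt{2w}$, we get
$$\|x\|\le\frac{R\epsilon_r}{\sqrt{2hw}}+\frac{H\sigma\epsilon_p}{6w}+\frac{\|x\|}6 .$$
Rearranging proves the claim. ∎

## C Proof of Theorem 1

### C.1 Construction

A state is a pair $(u,y)$, with $u$ in the unit ball of $\mathbb R^d$ and $|y|\le1/2$. Its feature is $u$. Unless stated otherwise, its reward is $R(1/2+y)$. Actions have no effect, and all agents start at $(0,0)$.

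At each step, the state is redrawn from a *refresh law* $\nu$ with probability $p=4/\sigma$, and is otherwise unchanged. Assumption 1 holds with $m=2$ and $\rho=1-p$, because $2+2/p\le\sigma$. If $\mathbb E_\nu u=0$, then for every policy
$$\Phi=\mathbb E_\nu[uu^\top],\qquad A=h_p\Phi,\qquad b=R\,\mathbb E_\nu[uy],\qquad h_p:=h+\gamma p. \tag{6}$$
Note that $h\le h_p\le4(h+1/\sigma)$. Assumption 3 will hold because $w\ge h\lambda/2$.

Let $f(y)=4\cos^2(2\pi y)$ on $[-1/4,1/4]$, and let $f$ be zero elsewhere. This density has $\int|f'|=8$ and $\int((\sqrt f)')^2=4\pi^2$. Therefore
$$\int|f(y-a)-f(y)|\,dy\le8|a|,\qquad \int\sqrt{f(y-a)f(y)}\,dy\ge1-2\pi^2a^2. \tag{7}$$

For $q\in[\sqrt{d\lambda},1]$ and $x\in[-1/4,1/4]^d$, define $\nu_{q,x}$ as follows. The vector $u$ equals each of $\pm q\mathbf e_1,\dots,\pm q\mathbf e_d$ with probability $\lambda/(2q^2)$, and is zero otherwise. Then $y=u^\top x/q+\zeta$, where $\zeta\sim f$ is independent of $u$. By (6),
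$$\Phi=\lambda I,\qquad \theta_*=\frac{Rx}{qh_p}. \tag{8}$$

For $N_0\in\{1,N\}$, put
$$\alpha_0=\frac q{64}\sqrt{\frac{\sigma}{N_0T\lambda}}.$$
By (5), $\sqrt d\,\alpha_0\le qh/64$. Every $x$ used below satisfies $\|x\|\le\sqrt d\,\alpha_0$. Thus $x\in[-1/4,1/4]^d$ and $\theta_*\in\Theta$, so Assumption 2 holds.

### C.2 A Testing Bound

**Lemma 4.** Let agents $1,\dots,N_0$ use $\nu_{q,x}$, and let the others use $\nu_{q,0}$. Draw $x$ uniformly from $\{\pm\alpha\}^{d_0}\times\{0\}^{d-d_0}$, where $\alpha\le\alpha_0$. Every estimator of $\theta^1_*$ has average risk at least
$$\frac{R^2d_0\alpha^2}{4q^2h_p^2}.$$

*Proof.* We use Assouad's method. Reveal all refresh times and refreshed states. Since actions have no effect, any algorithm is a randomized function of these data. The law of the refresh times and of the vectors $u$ does not depend on $x$.

Flipping $x_l$ shifts $y$ by $2\alpha$ in absolute value, at those refreshes of the first $N_0$ agents that have $u=\pm q\mathbf e_l$. The expected number of such refreshes is $N_0Tp\lambda/q^2$. Condition on the times and on the vectors $u$, and apply (7). The Hellinger affinity of the two data laws is then at least
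$$1-8\pi^2\alpha^2N_0Tp\lambda/q^2\ge1-\pi^2/128 .$$
The probabilities of any event under the two laws therefore differ by at most $\sqrt{2\pi^2/128}<0.4$.

Whenever this difference is at most $1/2$, every guess of the sign of $x_l$ errs with probability at least $1/4$. Guess the sign using $\hat\theta_l$. By (8), a wrong sign costs at least $(R\alpha/(qh_p))^2$. Summing over $l\le d_0$ proves the lemma. ∎

### C.3 The Three Terms

It suffices to prove the bound for each nonzero term of (4) separately.

*Sampling noise.* Take $q=1$, $N_0=N$, $d_0=d$ and $\alpha=\alpha_0$. The agents are identical, and $d_0\alpha^2=d\sigma/(4096\lambda NT)$. Lemma 4 gives the first term.

*Transition heterogeneity.* Take $q=N_0=1$. By (7), the kernels differ by at most $8p\lambda\|x\|_1$. This is at most $\epsilon_p$ whenever
$$\|x\|_1\le B:=\frac{\sigma\epsilon_p}{32\lambda}. \tag{9}$$
Choose $\alpha=\min\{\alpha_0,B\}$ and $d_0=\min\{d,\lfloor B/\alpha\rfloor\}$. Then (9) holds, and
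$$d_0\alpha^2\ge\tfrac12\min\{B^2,B\alpha_0,d\alpha_0^2\}\ge\frac c\lambda\min\Big\{\frac{\sigma^2\epsilon_p^2}\lambda,\ \sigma\epsilon_p\sqrt{\frac\sigma{\lambda T}},\ \frac{d\sigma}T\Big\}.$$
Lemma 4 gives the third term.

*Reward heterogeneity.* Take $q=\sqrt{d\lambda}$, $N_0=1$, $d_0=d$ and $\alpha=\min\{\alpha_0,\epsilon_r\}$. We now give all agents the same refresh law. The vector $u$ is uniform on $\{\pm q\mathbf e_l\}$, and $y$ is independent and uniform on a set of $M$ points.

As part of the prior, draw one value $\zeta_y\sim f$ independently for each point. On the support of the refresh law, set
$$r^1=R(1/2+\zeta_y+u^\top x/q),\qquad r^j=R(1/2+\zeta_y)\quad(j>1).$$
Elsewhere, set all rewards to $R/2$. Every realization is an instance with deterministic rewards. Equation (8) still holds for agent 1, because $u$ is centered and independent of $y$.

Choose $M$ so large that all refreshed values of $y$ are distinct with probability at least $0.9$. Conditional on distinct values, the features and rewards have the law in Lemma 4. Event probabilities for neighboring $x$ therefore differ by at most $0.4+0.1$, and the conclusion of that lemma holds. Since $d_0\alpha^2/q^2\ge(c/\lambda)\min\{\epsilon_r^2,d\sigma/T\}$, this gives the second term. ∎

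## D Key Lemmas

In this appendix, fix an epoch $k$ and an agent $i$, and condition on earlier epochs. Suppose that the retained observations are independent, with law $\varphi^j:=\varphi^j_{\theta^j_k}$ for agent $j$. Appendix E removes this supposition.

We drop policy subscripts and put
$$\vartheta=(A^i)^{-1}b^i,\qquad \Delta=\hat\theta-\vartheta,\qquad \kappa=\sqrt{\ell/(\lambda n)}.$$
Equation (1) and the matrix bounds of Lemma 2 also hold for the averages $S^0$ and $\Phi^0$. The condition on $T$ gives
$$n\ge\frac{T}{8\sigma\ell^2},\qquad \frac{\kappa\sqrt d}{h}\le\sqrt{8/C_1}. \tag{10}$$
We take $C_1$ large enough to make the last quantity as small as required.

Let $\omega$ be a fixed upper bound on $\|\varphi^0-\varphi^i\|$, and let $\varphi^0-\varphi^i=\nu_+-\nu_-$ be the Jordan decomposition. Since $\nu_-\le\varphi^i$, the density $\psi=d\nu_-/d\varphi^i$ lies in $[0,1]$. Define
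$$D_\pm=\int\phi\phi^\top d\nu_\pm,\qquad \hat D_-=\frac1n\sum_{t\le n}\psi(O_t)\phi_t\phi_t^\top,$$
where the sum is over agent $i$'s first $n$ observations. For $j\in\{0,i\}$, let
$$\xi^j=(\hat b^j-\hat A^j\vartheta)-(b^j-A^j\vartheta).$$

### D.1 Concentration

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $X_1,\dots,X_M$ be independent $d_1\times d_2$ matrices with $\|X_t\|\le K$. Suppose that the averages of $\mathbb EX_tX_t^\top$ and of $\mathbb EX_t^\top X_t$ have norm at most $V$. Then, with probability at least $1-(d_1+d_2)e^{-\ell}$,
$$\Big\|\frac1M\sum_t(X_t-\mathbb EX_t)\Big\|\le\sqrt{\frac{2V\ell}M}+\frac{4K\ell}{3M}.$$

**Lemma 5 (Concentration).** With probability at least $1-Cne^{-\ell}$, the following hold.

(a) For $j\in\{0,i\}$, $Y\in\{A,\Phi\}$ and all $x,y$, we have $|x^\top(\hat Y^j-Y^j)y|\le C\kappa\|x\|_{\Phi^j}\|y\|_{\Phi^j}$.

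(b) $D_-\preceq\hat D_-+C\kappa\Phi^i$ and $\frac1n\sum_{t\le n}\psi(O_t)\le C(\omega+\ell/n)$.

(c) $\|\xi^i\|_{(\Phi^i)^{-1}}\le CH\sqrt{d\ell/n}$ and $\|\xi^0\|_{(\Phi^0)^{-1}}\le CH\sqrt{d\ell/(Nn)}$.

(d) For every $z\in Z^i$, the vector $v=(A^i)^{-\top}z$ satisfies $|v^\top\xi^i|\le CH\|v\|_{\Phi^i}\sqrt{\ell/n}$.

*Proof.* Put $\tilde\phi=(\Phi^j)^{-1/2}\phi$, and define $\tilde\phi'$ likewise. Both have squared norm at most $4/(3\lambda)$. Both have average second moment $I$ over the relevant $M\in\{n,Nn\}$ observations.

For (a) and the matrix bound in (b), apply Bernstein's inequality to $\tilde\phi(\tilde\phi-\gamma\tilde\phi')^\top$, $\tilde\phi\tilde\phi^\top$ and $\psi\tilde\phi\tilde\phi^\top$, with $K,V\le C/\lambda$. For the scalar $\psi$, use $K=1$ and $V=\omega$.

For (c), apply it to $\tilde\phi$ times the sampling agent's TD error at $\vartheta$. Here $K\le CH/\sqrt\lambda$ and $V\le H^2d$.

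For (d), condition on the first halves of all agents' samples. These determine $Z^i$ and are independent of $\xi^i$. Apply the inequality to $v^\top\phi\,\delta^i(\vartheta)$, with $K\le CH\|v\|_{\Phi^i}/\sqrt\lambda$ and $V\le H^2\|v\|_{\Phi^i}^2$.

The stated bounds follow from $\kappa\le1$. A union bound, using $d\le n$, completes the proof. ∎

The remaining lemmas hold on this event. By (a), (1) and (10),
$$\tfrac12\Phi^j\preceq\hat\Phi^j\preceq2\Phi^j,\qquad x^\top\hat A^jx\ge\tfrac9{10}\|x\|_{S^j}^2\qquad(j\in\{0,i\}). \tag{11}$$
In particular, the agent performs its update.

### D.2 Validity of the Fence

**Lemma 6.** For a sufficiently large universal $C_0$, we have $\vartheta\in F^i$. Consequently,
$$|z_l^\top\Delta|\le2\beta\quad(l\le d),\qquad (\phi_t^\top\Delta)^2\le C\beta^2/\lambda\quad(t\le n). \tag{12}$$

*Proof.* Drop the superscript $i$, and let $x=\theta_{\rm loc}-\vartheta$. Then $\hat Ax=\xi$. By (11), (1) and Lemma 5(c),
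$$\|x\|_\Phi\le CH\sqrt{d\ell/n}\,/h.$$

For $z\in Z$ and $v=A^{-\top}z$, we have $h\|v\|_\Phi^2\le v^\top z$. Hence $\|v\|_\Phi\le\|z\|_{\Phi^{-1}}/h$. By Lemma 5(a,d),
$$|z^\top x|=|v^\top\xi-v^\top(\hat A-A)x|\le\frac{CH}h\sqrt{\frac\ell n}\Big(1+\frac{\kappa\sqrt d}h\Big)\|z\|_{\Phi^{-1}}.$$
Equations (10) and (11) now give $\vartheta\in F$.

Both $\hat\theta$ and $\vartheta$ thus lie in the fence. Since $\|z_l\|_{\hat\Phi^{-1}}=1$ and $\|\phi_t\|^2_{\hat\Phi^{-1}}\le C/\lambda$, we obtain (12). ∎

### D.3 Bias inside the Fence

**Lemma 7.** If $\omega\ge\lambda\kappa$, then
$$\int|\phi^\top\Delta|\,d|\varphi^0-\varphi^i|\le C\Big(\frac{H\omega\kappa}h+\sqrt{\omega\kappa}\,\|\Delta\|_{\Phi^0}\Big).$$

*Proof.* Put $J=\omega\beta^2/\lambda+\kappa\|\Delta\|^2_{\Phi^i}$.

*Missing mass.* We have $\ell/n=\lambda\kappa^2\le\omega$. Lemma 5(b) and (12) therefore give
$$\|\Delta\|^2_{D_-}\le CJ. \tag{13}$$

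*Excess mass.* We have $\Phi^0-\Phi^i=D_+-D_-$. By Lemma 5(a),
$$\hat\Phi^0\preceq(1+C\kappa)\hat\Phi^i+2D_+ .$$
The vectors $y_l=(\hat\Phi^i)^{-1}z_l$ form the basis dual to $(z_l)$, and $\sum_ly_ly_l^\top=(\hat\Phi^i)^{-1}$. Evaluating the last display at $y_l$ gives
$$\mu_l\le1+C\kappa+2y_l^\top D_+y_l .$$
Multiply by $(z_l^\top\Delta)^2$ and sum over $l$. By (2) and (12),
$$\|\Delta\|^2_{\hat\Phi^0}\le(1+C\kappa)\|\Delta\|^2_{\hat\Phi^i}+8\beta^2\operatorname{tr}\big((\hat\Phi^i)^{-1}D_+\big).$$
The trace is at most $C\omega/\lambda$. Applying Lemma 5(a) again yields $\|\Delta\|^2_{\Phi^0}-\|\Delta\|^2_{\Phi^i}\le CJ$. Together with (13), this gives
$$\|\Delta\|^2_{D_+}\le CJ. \tag{14}$$

*Combining the parts.* Since $\Phi^i\preceq\Phi^0+D_-$, equation (13) implies
$$J\le\omega\beta^2/\lambda+\kappa\|\Delta\|^2_{\Phi^0}+C\kappa J.$$
By (10), the last term is at most $J/2$. By Cauchy–Schwarz, (13) and (14), the integral in the statement is at most $C\sqrt{\omega J}$. Substituting $\beta/\sqrt\lambda=C_0H\kappa/h$ completes the proof. ∎

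### D.4 One-Epoch Error

Put
$$U=\frac{H}{h\sqrt\lambda}\Big(\sqrt{\frac{d\ell}{Nn}}+\epsilon_r\Big).$$

**Lemma 8.** The following bounds hold.

(a) $\|\Delta\|\le CU+5H\omega/(18w)$.

(b) If $\omega\ge\lambda\kappa$, then $\|\Delta\|\le CU+CH\sqrt{\omega\kappa/(hw)}$.

(c) $\|\Delta\|\le CH\kappa\sqrt d/h$.

*Proof.* By Lemma 6, we may take $\theta=\vartheta$ in (3). This gives $\Delta^\top\hat A^0\Delta\le\Delta^\top(\hat b^0-\hat A^0\vartheta)$. Moreover,
$$\hat b^0-\hat A^0\vartheta=\xi^0+\frac1N\sum_{j=1}^N\mathbb E_{\varphi^j}[\phi(r^j-r^i)]+\int\phi\,\delta^i(\vartheta)\,d(\varphi^0-\varphi^i).$$
Let $X=CH\sqrt{d\ell/(Nn)}+R\epsilon_r$. By (11), Lemma 5(c), Lemma 2 and Cauchy–Schwarz,
$$\frac9{10}\|\Delta\|^2_{S^0}\le X\|\Delta\|_{\Phi^0}+\frac{3H}8\int|\phi^\top\Delta|\,d|\varphi^0-\varphi^i| .$$
We will use $\|\Delta\|_{\Phi^0}\le\|\Delta\|_{S^0}/\sqrt h$, $\|\Delta\|\le\|\Delta\|_{S^0}/\sqrt{3w/2}$, and $X/\sqrt{hw}\le CU$.

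Bounding the integral by $\omega\|\Delta\|$ gives (a), since $\frac{10}9\cdot\frac38\cdot\frac23=\frac5{18}$.

Using Lemma 7 instead gives
$$\|\Delta\|_{S^0}^2\le C(X+H\sqrt{\omega\kappa})\|\Delta\|_{S^0}/\sqrt h+CH^2\omega\kappa/h .$$
Hence $\|\Delta\|_{S^0}\le C(X+H\sqrt{\omega\kappa})/\sqrt h$, which proves (b).

Finally, (2) and (12) give $\|\Delta\|^2_{\hat\Phi^i}\le4d\beta^2$. Since $\hat\Phi^i\succeq\frac38\lambda I$, this proves (c). ∎

## E Proof of Theorem 2

**Markovian sampling.** Order the blocks by epoch, then by agent, then by time. Each retained observation begins at least $\sigma\ell$ steps into its block. By Lemma 1, its conditional law given the earlier retained observations is within $e^{-\ell}$ of the corresponding steady law.

Summing over blocks, the joint law of all retained observations is within $NTe^{-\ell}$ of the law supposed in Appendix D. The outputs are functions of these observations, and their squared errors are at most $4\bar G^2\le H^2$. Working under the supposed law therefore changes the risk by at most $H^2/(NT)$.

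Under that law, Lemma 5 holds for all agents and epochs except with probability $CN\ell ne^{-\ell}\le C/(NT)$. This exception adds at most $CH^2/(NT)$ to the risk. We now work on its complement.

**Policy feedback.** Let $E_k=\max_i\|\theta^i_k-\theta^i_*\|$. By Lemmas 1 and 3, and since $R\epsilon_r/\sqrt{hw}\le U$, in epoch $k$ we may take
$$\omega=\tfrac65\sigma\epsilon_p+\frac wH(2E_k+U).$$
Lemma 2 and nonexpansiveness of the projection give
$$\|\theta^i_{k+1}-\theta^i_*\|\le\|\Delta\|+\tfrac29E_k.$$

If $\sigma\epsilon_p\le\lambda\kappa$, then Lemma 8(a) and $w\ge h\lambda/2$ give
$$\|\Delta\|\le\tfrac59E_k+CU+\frac{H\sigma\epsilon_p}{h\lambda}.$$

If $\sigma\epsilon_p>\lambda\kappa$, then Lemma 8(b) gives
$$\begin{aligned}\|\Delta\|&\le CU+\frac{CH}h\sqrt{\frac{\sigma\epsilon_p\kappa}\lambda}+C\sqrt{\frac{(2E_k+U)H\kappa}h}\\&\le\tfrac59E_k+CU+\frac{CH}h\sqrt{\frac{\sigma\epsilon_p\kappa}\lambda}.\end{aligned}$$
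The second line uses Young's inequality and $\kappa\le\sqrt{\sigma\epsilon_p\kappa/\lambda}$.

Combining the two cases with Lemma 8(c), we obtain
$$E_{k+1}\le\tfrac79E_k+\frac{CH}{h\sqrt\lambda}\sqrt Q,$$
where
$$Q=\min\Big\{\frac{d\ell}n,\ \frac{d\ell}{Nn}+\epsilon_r^2+\min\Big\{\frac{\sigma^2\epsilon_p^2}\lambda,\ \sigma\epsilon_p\kappa\Big\}\Big\}.$$

By (10), $Q\le C\ell^3\mathcal R$. Also, $(7/9)^{2\ell}\le e^{-\ell/2}\le1/(NT)$. Iterating the recursion gives
$$E_\ell^2\le\frac{CH^2}{NT}+\frac{C\ell^3H^2}{h^2\lambda}\mathcal R .$$
Since $\mathcal R\ge1/(NT)$, every term of order $H^2/(NT)$ is absorbed into the last term. ∎

## F Proof of Theorem 3

Use the construction of Appendix C.1 with $q=N_0=1$. Let $B$ be as in (9), and put $\alpha=\min\{\alpha_0,B/\sqrt d\}$. We may assume $\epsilon_p>0$. Since
$$d\alpha^2\ge\frac{c\sigma}{\lambda T}\min\{\chi^2,d\},$$
it suffices to prove a risk of at least $R^2d\alpha^2/(4h_p^2)$.

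**Fine-tuning schemes.** Draw $x$ uniformly from $\{\pm\alpha\}^d$, and let agent 1 use $\nu_{1,x}$. This law gives mass at least $1/2$ to $\{u=0\}$. Put
$$\varrho=\frac{2N}{N-1}\lambda\|x\|\le4\lambda\|x\|\le\tfrac12 .$$
For every other agent, start from $\nu_{1,x}$ and remove mass $\varrho$ proportionally from $\{u=0\}$. Place half of this mass at each of the two states $\pm(x/\|x\|,-1/2)$.

The kernels differ by at most $2p\varrho\le32\lambda\|x\|/\sigma\le\epsilon_p$. The new law has $\mathbb Eu=0$ and $\Phi\succeq\lambda I$. By (6),
$$b^1=R\lambda x,\qquad b^j=-\frac{R\lambda x}{N-1}\quad(j>1).$$
Every fixed point has norm at most $R\|x\|/h_p\le R$, so this is an instance.

We have $\sum_jb^j=0$. The central MDP is a refresh chain with the averaged refresh law. By (6), its fixed point and the root of the averaged mean update are both zero, for every $x$. A fine-tuning scheme therefore learns about $x$ only through agent 1's trajectory. Lemma 4 gives the required risk.

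**Linear schemes.** Let agent 1 use $\nu_{1,x}$, and let the others use $\nu_{1,0}$. Generate the refresh times, features and noises $\zeta$ independently of $x$. Each reward is then affine in $x$. Hence a linear scheme satisfies
$$\hat\theta-\theta^1_*=V_0+V_1x,$$
where the random vector $V_0$ and the random matrix $V_1$ do not depend on $x$.

Under any prior with mean zero and covariance $\alpha^2I$, the average risk equals
$$\mathbb E\big[\|V_0\|^2+\alpha^2\|V_1\|_F^2\big].$$
One such prior is uniform on $\{\pm\alpha\}^d$. Lemma 4, which needs no heterogeneity constraint, shows that this common value is at least $R^2d\alpha^2/(4h_p^2)$.

Another such prior is uniform on $\{\pm\alpha\sqrt d\,\mathbf e_l:l\le d\}$. Each of its points satisfies (9) and has norm at most $\sqrt d\,\alpha_0$, so each defines an instance. At least one of these instances has the required risk. ∎
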